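# Constant-Height Gait Generation with Exact Multibody Dynamics: Stability, Feasibility and a Gyroscopic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We develop the stability and feasibility theory of intrinsically stable MPC for the exact 3D multibody dynamics of a humanoid, with no angular momentum neglected. The robot walks on flat ground at constant CoM height along given footsteps, friction and joint torques are not limiting, and its posture is a known function of time and CoM position on a sufficiently wide workspace. Our main hypothesis is $\epsilon+\beta^2<1$, where $\epsilon$ is a geometric index and $\beta$ is a Froude number of the limb motion. Under these conditions, each ZMP trajectory near the planned one is realized by exactly one gait, and the iterated dynamics filter with exact LIP inversion converges to it. The robot also has a divergent component of motion that obeys the LIP equation up to a purely multiplicative error. This leads to a convex MPC which, from an explicit set of initial states, remains feasible, is internally stable and satisfies the constraint on the true ZMP. The ZMP region may be arbitrarily small, and the required preview is logarithmic in its inverse size. Finally, the constant 1 in the hypothesis cannot be increased: arbitrarily close above it, there is a mechanism that can execute each of two plans exactly, but for which no finite preview suffices if the ZMP region is small.

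## I. Introduction

A walking humanoid must keep its Zero Moment Point (ZMP) inside the support polygon [1]. Real-time gait generators usually enforce this requirement on the Linear Inverted Pendulum (LIP), which relates the ZMP to the Center of Mass (CoM) by ignoring the angular momentum about the latter.

For the LIP, the problem is well understood. Scianca, De Simone, Lanari and Oriolo [2] built Intrinsically Stable MPC (IS-MPC) on the condition that selects, for a given ZMP trajectory, the CoM motions that do not diverge. They computed its feasibility region, proved recursive feasibility with a preview logarithmic in the inverse size of the ZMP region, and deduced internal stability.

A robot with massive limbs is not a LIP, and its ZMP is not the one that the MPC constrains. One remedy is to treat the difference as a bounded disturbance [3], [4], which requires a ZMP region large enough to absorb it. Another is the *dynamics filter*, which evaluates the multibody ZMP and corrects the CoM through the linear model, possibly several times [5]–[7]. It works well in practice, but we know of no convergence proof for a general 3D humanoid.

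Rigorous results beyond the LIP have other aims. Hybrid zero dynamics [8] certifies periodic gaits of full models. Gong and Grizzle [9] compare pendulum models with the exact planar dynamics, in coordinates that we adopt below. Kurtz et al. [10] show that a balancer in single support approximately simulates a LIP. The Divergent Component of Motion (DCM) has been extended to a point mass of variable height [11] and, for real robots, learned from data [12]. In nonlinear control, bounded inverses are obtained by Picard iteration [13], also with finite preview [14], provided that the nonlinear part of the vector field has a small Lipschitz constant.

In this paper we ask whether the conclusions of [2] hold for the robot itself. The starting observation is that angular momentum is an antisymmetric bilinear form in the positions and velocities of the material points. The difference between the angular momenta of two motions is therefore a total derivative plus a remainder, and both can be estimated by the difference of *positions* alone. No linearization is involved, and neither accelerations nor second derivatives of the kinematics enter.

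Under the assumptions of Sect. II (flat ground, constant CoM height, given footsteps, a known posture map on a wide enough workspace, and $\epsilon+\beta^2<1$), the contributions are the following:

1. we extend the stability condition to the multibody dynamics, and prove geometric convergence of the dynamics filter with exact LIP inversion;
2. we construct a multibody DCM, whose dynamics differs from that of the LIP only by a term proportional to the DCM itself;
3. we give a convex MPC that, suitably initialized, stays feasible and internally stable and constrains the true ZMP, with a preview of optimal logarithmic order;
4. we show that the bound 1 on $\epsilon+\beta^2$ cannot be raised, because just above it no finite preview may suffice, whatever the controller.

The fixed-point scheme follows [13], and the use of indefinite quadratic forms is classical in the theory of dichotomies [15]. What is new is the mechanical estimate that makes these tools apply over the whole workspace, up to a sharp threshold.

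Section II states the problem. Section III compares pairs of motions, and Sect. IV derives the stability condition and the DCM. The algorithm is given in Sect. V and analyzed in Sect. VI, which also contains the converse results. Section VII concludes.

## II. Problem and Approach

### A. Multibody Model

Consider a system of rigid links on flat ground, with CoM at constant height $h$. Friction and joint torques are assumed sufficient, so that balance is decided by the ZMP. Let $p,z\in\mathbb R^2$ be the horizontal positions of the CoM and the ZMP.

Denote by $X=(X_h,X_v)\in\mathbb R^2\times\mathbb R$ the position of a material point relative to the CoM, and by $\langle\cdot\rangle$ the mass average over the robot. Define

$$\Omega(X,X')=\frac1h\langle X_vX'_h-X_hX'_v\rangle,\qquad \|X\|^2=\max_{|\hat n|=1}\langle(\hat n\cdot X_h)^2+X_v^2\rangle .$$

The form $\Omega$ is bilinear and antisymmetric. By the Cauchy–Schwarz inequality,

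$$|\Omega(X,X')|\le\|X\|\,\|X'\|/h. \tag{1}$$

The balance of moments about the ZMP reads

$$\langle(g+\ddot X_v)(p+X_h-z)-(h+X_v)(\ddot p+\ddot X_h)\rangle=0.$$

Since $\langle X\rangle=0$, this is $\ddot p+\dot\ell=\eta^2(p-z)$, where $\eta=\sqrt{g/h}$ and $\ell=\Omega(X,\dot X)$ is the normalized centroidal angular momentum.

We measure time in units of $1/\eta$, restoring $\eta$ only in the final bounds on the preview. With $v=\dot p+\ell$, the exact dynamics is

$$\dot p=v-\ell,\qquad \dot v=p-z. \tag{2}$$

The LIP is the case $\ell\equiv0$.

### B. Plans

A *plan* specifies three objects for all $t\in\mathbb R$.

- The center $z_c(t)$ of the admissible ZMP region. This region contains the disc of radius $\rho>0$ about $z_c(t)$. The function $z_c$ is piecewise continuous, and $|z_c(t)-z_c(t')|/(1+|t-t'|)$ is bounded.
- A *posture map* $X(t,p)$, of class $C^2$ on an open domain. It is the result of inverse kinematics for the CoM position $p$ and for the other tasks at time $t$ (feet, torso, arms).
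- An *operating set* $\mathcal O(t)$ of states $(p,\dot p)$ over this domain, expressing kinematic limits. Its graph is compact over compact time intervals.

Given a plan, $\ell=A(t,p)\dot p+b(t,p)$ is affine in $\dot p$. A solution of (2) is called a *motion*, and it is *operable* if it stays in $\mathcal O(t)$. We write

$$\bar p(t)=\frac12\int_{-\infty}^\infty e^{-|t-\tau|}z_c(\tau)\,d\tau,\qquad \tilde p=p-\bar p .$$

Thus $\bar p$ is the LIP gait: $\ddot{\bar p}=\bar p-z_c$, and $\bar p-z_c$ is bounded.

The true plan belongs to a known family. At time $t$ it has been revealed up to $t+T_p$, where $T_p$ is the preview horizon. The problem is to generate an operable motion whose ZMP is always admissible.

### C. Assumptions

The constants below are common to all plans of the family.

**A1 (bounds).** Any two postures $X_i=X(t,p_i)$ satisfy

$$\|X_2-X_1\|\le\kappa|p_2-p_1|,\qquad |\Omega(X_1,X_2)|\le\epsilon|p_2-p_1|,$$

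with $\epsilon<1$. On $\mathcal O(t)$ we have $\|\dot X\|\le V$. In the coordinates $(p,v)$, the diameter of $\mathcal O(t)$ is at most $D$.

**A2 (workspace).** $\mathcal O(t)$ contains the *tube* $\{|\tilde p|\le R,\ |\tilde p+\dot{\tilde p}|\le R\}$. On the tube $|\ell|\le K$, and $R\ge2K+\rho/(1-\epsilon)$.

**A3 (gyroscopic condition).** With $\beta=\kappa V/\sqrt{gh}$,

$$\epsilon+\beta^2<1.$$

Letting $p_2\to p_1$ in A1 shows that the matrix $A$ has norm at most $\epsilon$. Hence (2) is an ordinary differential equation, with $\dot p=(I+A)^{-1}(v-b)$.

We will use the constants

$$\theta=\frac{\epsilon+\sqrt{\epsilon^2+4\beta^2}}2,\quad \mu=1-\theta,\quad \nu=\frac{\epsilon+2\beta}{1-\epsilon},\quad \chi=\frac\mu{1+\nu},$$

$$(\omega,\gamma)=\begin{cases}(1,\ \nu)&\text{if }\epsilon+2\beta<1/2,\\ (1/\chi,\ \sqrt{1-\chi^2})&\text{otherwise.}\end{cases}$$

We have $\theta^2=\epsilon\theta+\beta^2$ and $\theta\ge\epsilon$. Assumption A3 is equivalent to $\theta<1$, and it implies $\gamma<1\le\omega$. For the LIP, $\theta=\nu=\gamma=0$ and $\mu=\chi=\omega=1$.

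Some comments are in order.

- All three assumptions are pointwise kinematic inequalities. By (1), one may take $\epsilon=\kappa\sup\|X\|/h$.
- As an illustration, let the upper body translate rigidly, and let a third of the mass be spread uniformly along telescopic legs. Then $\kappa=\sqrt3/5$. For $h=0.78$ m, $\|X\|\le0.35$ m and $V=0.5$ m/s, one finds $\theta\approx0.18$ and $\gamma\approx0.33$. Assumption A3 would still hold for $V=7$ m/s.
- If $\ell=2\beta Jp$, with $J$ the rotation by $\pi/2$, then (2) is the linearized equation of a spinning top. The value $\beta=1$ is the spin at which the top starts to sleep.

## III. Comparing Two Motions

Take two locally Lipschitz curves $p_1,p_2$ that stay in the operating set of the same plan, and define

$$d=p_2-p_1,\qquad a=\Omega(X_1,X_2),\qquad f=\Omega(X_2-X_1,\dot X_1+\dot X_2).$$

If they are motions, define also

$$y=d+a,\qquad s=v_2-v_1,\qquad Q=y\cdot s,\qquad n=\sqrt{|y|^2+|s|^2}.$$

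Note that $|Q|\le n^2/2$ and $n\le(1+\epsilon)D$.

**Proposition 1.** *Under A1,*

$$\ell_2-\ell_1=\dot a+f,\qquad |a|\le\epsilon|d|,\qquad |f|\le2\beta|d|. \tag{3}$$

*If A3 also holds, any two operable motions satisfy, almost everywhere,*

$$\dot Q\ge\mu n^2-n|z_2-z_1|,\qquad |\dot n|\le(1+\nu)n+|z_2-z_1|. \tag{4}$$

*Proof.* We have $\dot a=\Omega(X_1,\dot X_2)-\Omega(X_2,\dot X_1)$. Expanding $f$ gives $f=\ell_2-\ell_1-\dot a$. The bounds in (3) follow from A1 and (1), since $\sqrt{gh}=h$ in our units.

By (2) and (3),

$$\dot y=s-f,\qquad \dot s=y-a-(z_2-z_1). \tag{5}$$

Since $|y|\ge(1-\epsilon)|d|$, we have $|a|+|f|\le\nu|y|$, which gives the bound on $\dot n$. Next,

$$\dot Q=|s|^2-f\cdot s+y\cdot d-y\cdot(z_2-z_1).$$

If $\theta=0$, then $a=f=0$ and we are done. Otherwise, $\beta^2/\theta=\theta-\epsilon$ yields

$$|f\cdot s|\le\theta|s|^2+(\theta-\epsilon)|d|^2 .$$

Moreover,

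$$y\cdot d-\mu|y|^2=\theta|d|^2+(1-2\mu)\,a\cdot d-\mu|a|^2\ge(\theta-\epsilon)|d|^2,$$

because $|1-2\mu|+\mu\epsilon\le|1-2\mu|+\mu(1-\mu)\le1$. Combining the last three displays proves (4). ∎

**Proposition 2.** *Assume A1 and A3, and consider two motions with the same ZMP.*

*(i) If both are operable on $[t_0,\infty)$, then for all $t\ge t_0$*

$$|s+\omega y|\le\gamma\omega|y|,\qquad n(t)\le\chi^{-1/2}e^{-\mu(t-t_0)}n(t_0). \tag{6}$$

*(ii) If both are operable on $[t_0,t_0+T]$ and $d(t_0)=0$, then*

$$|s(t_0)|\le3\chi^{-1/2}e^{-\mu T}n(t_0+T). \tag{7}$$

*Proof.* By (4), $\dot Q\ge\mu n^2\ge2\mu|Q|$, and $n(t')\ge e^{-(1+\nu)(t'-t)}n(t)$ for $t'\ge t$.

*(i)* A positive value of $Q$ would grow without bound, so $Q\le0$. Therefore

$$-2Q(t)\ge2\mu\int_t^\infty n^2\,d\tau\ge\chi\,n(t)^2 .$$

Since $|Q|$ decays at least at rate $2\mu$, the second inequality in (6) follows. We also obtain

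$$|\chi s+y|^2=\chi^2|s|^2+2\chi Q+|y|^2\le(1-\chi^2)|y|^2,$$

which is the first inequality when $\epsilon+2\beta\ge1/2$.

If $\epsilon+2\beta<1/2$, then $\nu<1$ and $|f|\le(1-\nu)|y|$. Put $U=y+s$ and $F=|U|-\nu|y|$. From (5), $\dot U=U-a-f$ and $\dot y=U-y-f$. Hence $\frac d{dt}|U|\ge F$ and $\frac d{dt}|y|\le F$, so that $\dot F\ge(1-\nu)F$. As $F$ is bounded, $F\le0$.

*(ii)* Take $t_0=0$, so that $Q(0)=0$ and $n(0)=|s(0)|$. Let $\tau=1/(2+2\nu)$, and note that $2\mu\tau\le1$. If $T\le\tau$, then

$$n(T)^2\ge e^{-1}n(0)^2\ge e^{-2}e^{2\mu T}n(0)^2 .$$

If $T>\tau$, integration over $[0,\tau]$ gives $2Q(\tau)\ge\chi(1-e^{-1})n(0)^2$, and then

$$n(T)^2\ge2Q(T)\ge\chi(1-e^{-1})e^{-1}e^{2\mu T}n(0)^2 .$$

In both cases the constant is at least $\chi/9$. ∎

## IV. Enforcing Stability

### A. Stability Condition

Fix a ZMP trajectory $z$. Given a curve $p$ in the tube, the *dynamics filter* evaluates $\ell$ along $p$ and returns the non-diverging solution of the linear system

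$$\dot p^+=v^+-\ell,\qquad \dot v^+=p^+-z. \tag{8}$$

Equivalently, it corrects $p$ by the exact LIP inverse of the multibody ZMP error. Substitution shows that (8) is solved by

$$q(t)=\int_t^\infty e^{t-\tau}(z-z_c+\ell)\,d\tau,\qquad \dot{\tilde p}^++\tilde p^+=q-\ell,\qquad v^+=\dot{\bar p}+q-\tilde p^+. \tag{9}$$

On a half-line we prescribe $p^+(t_0)$. On $\mathbb R$ we take the solution with $\tilde p^+$ bounded.

**Proposition 3.** *Assume A1–A3. Let $z$ be measurable with $|z-z_c|\le\rho'\le\rho$, and let $|p_0-\bar p(t_0)|\le R$.*

*There is exactly one operable motion on $[t_0,\infty)$ with ZMP $z$ and $p(t_0)=p_0$, and exactly one operable motion on $\mathbb R$ with ZMP $z$. Both lie in the tube and satisfy*

$$|\tilde p+\dot{\tilde p}|\le2K+\rho'. \tag{10}$$

*Started from any curve in the tube, the iterated dynamics filter converges to them in $L^2$ on bounded intervals, geometrically with any ratio larger than $\theta$.*

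*Proof.* Let $\mathcal C$ be the set of locally Lipschitz curves that lie in the tube almost everywhere, with $p(t_0)=p_0$ in the half-line case. It is nonempty, as it contains a curve with $\tilde p$ constant. For $\alpha>0$, measure distances in $\mathcal C$ by

$$\|w\|_\alpha^2=\int e^{-\alpha|t-t_0|}|w|^2\,dt .$$

The functions $\tilde p$ are uniformly bounded and Lipschitz, and the tube is closed and convex. By the Arzelà–Ascoli theorem, $\mathcal C$ is compact, hence complete.

In (9) we have $|q|\le K+\rho'$. Thus $p^+$ satisfies (10), whose right-hand side is at most $R$. This implies $|\tilde p^+|\le R$, so the filter maps curves in the tube into $\mathcal C$.

Apply the filter to $p_1,p_2\in\mathcal C$, and set $w=p_2^+-p_1^+$ and $s=v_2^+-v_1^+$. By (3) and (8),

$$\frac d{dt}\big[(w+a)\cdot s\big]=|s|^2-f\cdot s+|w|^2+a\cdot w .$$

The bracket is bounded, and in the half-line case it vanishes at $t_0$. Multiplying by the weight and integrating by parts, we get

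$$\|s\|_\alpha^2+\|w\|_\alpha^2\le\epsilon\|d\|_\alpha\|w\|_\alpha+\big[(2\beta+\alpha\epsilon)\|d\|_\alpha+\alpha\|w\|_\alpha\big]\|s\|_\alpha .$$

After completing the square in $\|s\|_\alpha$, the ratio $x=\|w\|_\alpha/\|d\|_\alpha$ is seen to satisfy

$$x^2\le\epsilon x+\big(\beta+\alpha(x+\epsilon)/2\big)^2 .$$

The largest such $x$ tends to $\theta$ as $\alpha\to0$. Hence, for small $\alpha$, the filter is a contraction with ratio arbitrarily close to $\theta$. The same inequality bounds $\|s\|_\alpha$ by a multiple of $\|d\|_\alpha$, so $v$ converges at the same rate.

The fixed point solves (2) and satisfies (10). Uniqueness among all operable motions follows from (6). On the half-line, $y(t_0)=0$ forces $n(t_0)=0$. On $\mathbb R$, let $t_0\to-\infty$. ∎

We call *gait of the plan* the operable motion on $\mathbb R$ with $z=z_c$. By uniqueness, a plan that is periodic up to a translation has a gait with the same property.

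Denote by $\Sigma(t_0,p_0)$ the value $v(t_0)$ on the half-line motion with $z=z_c$. The equation $v=\Sigma(t,p)$ is the multibody *stability condition*. For the LIP it reduces to the condition used in [2], namely $p+\dot p=\int_t^\infty e^{t-\tau}z_c\,d\tau$.

### B. Divergent Component of Motion

Define the *multibody DCM* and the ZMP offset as

$$\xi=\omega\,(v-\Sigma(t,p)),\qquad u=z-z_c .$$

For the LIP, $\xi$ is the deviation of the usual DCM from its stable value.

**Proposition 4.** *Assume A1–A3. Along any motion with bounded $u$, and as long as $|\tilde p|<R$, the function $\xi$ is locally Lipschitz and satisfies, almost everywhere,*

$$|\dot\xi-\omega(\xi-u)|\le\gamma\omega|\xi|, \tag{11}$$

$$|\dot{\tilde p}+\tilde p|\le2K+\frac{|\xi|}{1-\epsilon}. \tag{12}$$

*Proof.* Fix $t$, and let $(p^*,v^*)$ be the motion of Proposition 3 that starts from $(t,p(t))$ with $z=z_c$. For $t'\ge t$ close to $t$, put

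$$y=p-p^*+\Omega\big(X(t',p^*),X(t',p)\big).$$

Apply (6) to the two motions of Proposition 3 that start at time $t'$ from $p^*(t')$ and from $p(t')$, both with $z=z_c$. This gives $|\Sigma(t',p)-v^*+\omega y|\le\gamma\omega|y|$, that is,

$$|\xi/\omega-(v-v^*)-\omega y|\le\gamma\omega|y|\quad\text{at time }t'. \tag{13}$$

By (2),

$$(v-v^*)(t')=\xi(t)/\omega+\int_t^{t'}(p-p^*-u)\,d\tau .$$

At $t'=t$ the two postures coincide, so

$$y=0,\qquad \dot y=(I+A)(\dot p-\dot p^*)=v-v^*=\xi(t)/\omega. \tag{14}$$

Both $y$ and $v-v^*$ are Lipschitz in $t'$, with constants locally uniform in $t$, because $p^*$ lies in the tube. By (13), $\xi$ is then locally Lipschitz. Dividing (13) by $t'-t$ and letting $t'\downarrow t$ gives (11) for almost every $t$.

Finally, (14) gives $|\dot p-\dot p^*|\le|\xi|/(1-\epsilon)$ at time $t$. Since $p^*$ satisfies (10) with $\rho'=0$, inequality (12) follows. ∎

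These two inequalities replace the decomposition of the LIP into unstable and stable subsystems. The classical DCM is forced additively by the limb motion. In (11) there is no such forcing, and this is why the ZMP region can be arbitrarily small.

### C. Tails

The function $\Sigma$ depends on the entire future of the plan. A causal controller must complete the known part with a *tail*, which here may be any continuation within the family, for example one that stops the robot.

**Proposition 5.** *Assume A1–A3. Let two plans coincide up to $t+T_p$, and let $|p-\bar p(t)|\le R-De^{-T_p}$ for one of them. Then their functions $\Sigma,\Sigma'$ are both defined at $(t,p)$, and*

$$\omega|\Sigma(t,p)-\Sigma'(t,p)|\le c_0De^{-\mu T_p},\qquad c_0=3(1+\epsilon)\,\omega\,\chi^{-1/2}.$$

*Proof.* At $t+T_p$ the two LIP gaits lie in the same operating set, so their positions differ by at most $D$. At earlier times $\tau$ the difference is proportional to $e^\tau$. It is thus at most $De^{-T_p}$ at $t$, and Proposition 3 applies to both plans. The two resulting motions share ZMP, posture map and operating set on $[t,t+T_p]$. Now use (7) and $n\le(1+\epsilon)D$. ∎

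## V. Algorithm

### A. Formulation of the Optimization Problem

Let $t_k=k\delta$, and let the control horizon be $T_c=C\delta\le T_p$, with $C\ge2$. We take $\delta$ small enough that $\lambda=e^{-\omega\delta}\ge1/2$.

On $[t_k,t_{k+1})$ the admissible ZMP region is $z_c(t)+\mathcal Z_k$, where $\mathcal Z_k$ is a convex polygon containing the disc of radius $\rho$ about the origin. The decision variables are constant offsets $u^0,\dots,u^{C-1}$ over the next $C$ intervals. Unlike in [2], the ZMP may therefore jump at the sampling instants.

Choose $r,\sigma>0$ such that

$$(1+\gamma)r+4\sigma\le\rho,\qquad r+\sigma\le(1-\lambda^{C-1})\rho,\qquad 2\sigma\le(1-\gamma)r. \tag{15}$$

This is possible for any positive $r<\rho\min\{1/(1+\gamma),\,1-\lambda^{C-1}\}$, and both $r$ and $\sigma$ can be taken proportional to $\rho$.

Given an estimate $\xi^k$ of $\xi(t_k)$, the MPC minimizes any convex cost subject to:

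- the ZMP constraints $u^i\in\mathcal Z_{k+i}$, for $i=0,\dots,C-1$;
- the stability constraint $(1-\lambda)\sum_{i=0}^{C-1}\lambda^iu^i=\xi^k$;
- the first-sample constraint $|u^0-2\xi^k|\le(1-\gamma)r-2\sigma$.

The first two are the constraints of IS-MPC with an anticipative tail, written for the multibody DCM. The third is a discrete barrier condition in the spirit of [16]. It absorbs the errors described by Propositions 4 and 5.

### B. Generic Iteration

At time $t_k$ the algorithm performs these steps.

1. Complete the known part of the plan with a tail.
2. Compute $\Sigma(t_k,p(t_k))$ for the completed plan by the dynamics filter, and let $\xi^k$ be the corresponding DCM.
3. Solve the convex problem.
4. Integrate (2) over $[t_k,t_{k+1}]$ with $z=z_c+u^0$, and execute the posture $X(t,p(t))$.

By step 4, the true ZMP of the generated motion is exactly $z_c+u^0$. The nonlinear computation in step 2 does not involve the decision variables.

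## VI. Feasibility and Stability

### A. Recursive Feasibility and Internal Stability

Below, $\xi$ and $\tilde p$ refer to the true plan.

**Proposition 6.** *Assume A1–A3, choose the parameters as in Sect. V-A, and let*

$$T_p\ge\frac1{(1-\theta)\,\eta}\log\frac{c_0D}\sigma. \tag{16}$$

*Suppose that*

$$|\xi|\le r,\qquad |\tilde p|\le R-\sigma \tag{17}$$

*at $t_0$. Then, for every plan in the family, every choice of tails and every choice of feasible solutions, the optimization problem is feasible at all iterations and (17) holds at all times. The motion is operable, its true ZMP is admissible, and $p-z$ is bounded.*

*Proof.* Assume (17) at $t_k$. By (16), $De^{-T_p}\le c_0De^{-\mu T_p}\le\sigma$. Proposition 5 then shows that $\xi^k$ is defined and that $|\xi^k-\xi(t_k)|\le\sigma$. In particular, $|\xi^k|\le r+\sigma$.

We first exhibit a feasible point. Let

$$j=\frac{(1-\gamma)r-2\sigma}{r+\sigma}\in[0,1],\qquad u^0=(2-j)\xi^k,\qquad u^i=\frac{1-(1-\lambda)(2-j)}{\lambda(1-\lambda^{C-1})}\,\xi^k\quad(i\ge1).$$

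The stability and first-sample constraints hold by substitution. Moreover, $|u^0|\le(1+\gamma)r+4\sigma\le\rho$. The numerator in $u^i$ belongs to $[0,\lambda]$, so $|u^i|\le\rho$ by (15).

Now take any feasible point. It satisfies $|u^0-2\xi(t_k)|\le(1-\gamma)r$. Consider an interval $[t_k,t']\subseteq[t_k,t_{k+1}]$ on which the motion exists and $|\tilde p|<R$. Let $M$ be the maximum of $|\xi|$ on it, and set $E=e^{\omega(t-t_k)}\in[1,2]$. Integrating (11) gives

$$|\xi(t)|\le(2-E)r+(E-1)\big[(1-\gamma)r+\gamma M\big]=r+(E-1)\gamma(M-r).$$

Since $\gamma<1$, this forces $M\le r$. By (12), (15) and A2,

$$|\dot{\tilde p}+\tilde p|\le2K+\frac r{1-\epsilon}\le R-\sigma,$$

and consequently $|\tilde p|\le R-\sigma$ on the same interval. The motion thus stays in the tube, away from $|\tilde p|=R$, and continues up to $t_{k+1}$ with (17) in force. Induction on $k$ proves the claims on feasibility, operability and the ZMP.

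Finally, $p-z=\tilde p+(\bar p-z_c)-u^0$ is bounded, because $|u^0|\le3r$. ∎

Two practical points follow from the proof.

- If the first inequality in (15) is strict, the disc in the first-sample constraint can be replaced by an inscribed regular polygon with enough sides, by slightly reducing $j$. With a quadratic cost, the problem is then a QP.
- Only the bound $|\xi^k-\xi(t_k)|\le\sigma$ is required of the estimate. Replacing $\sigma$ by $\sigma/2$ in (16) leaves room for stopping the filter after finitely many passes.

### B. Feasibility Regions

With long horizons, $r$ can be taken arbitrarily close to $\rho/(1+\gamma)$. The next result limits what any other controller can achieve.

**Proposition 7.** *Assume A1–A3. If a motion satisfies $|\tilde p|<R$ and $|z-z_c|\le\bar\rho$ for all $t\ge t_0$, then $|\xi(t_0)|\le\bar\rho/(1-\gamma)$.*

*Proof.* By (11), $\frac d{dt}|\xi|\ge\omega\big((1-\gamma)|\xi|-\bar\rho\big)$. If the bound failed, $\xi$ would grow exponentially. However, $\Sigma-\dot{\bar p}$ is bounded by (9), and $v-\dot{\bar p}$ has the bounded derivative $\tilde p-u$. So $\xi$ grows at most linearly. ∎

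For a circular ZMP region, the radius in $\xi$ that can be certified thus approaches at least the fraction $(1-\gamma)/(1+\gamma)$ of the best possible one.

### C. Necessary Preview

Consider two plans that coincide up to $t=0$. We say that *preview $T_p$ suffices with tolerance $\bar\rho$* if there are operable motions on $\mathbb R$, one for each plan, that satisfy $|z-z_c|\le\bar\rho$ and coincide up to $t=-T_p$.

This is necessary for any deterministic generator that handles both plans and can be started at arbitrarily early times. Indeed, its two outputs agree up to $-T_p$, and a subsequence converges to such a pair of motions as the starting time tends to $-\infty$.

**Proposition 8.** *Assume A1–A3. Let two plans coincide up to $t=0$, and let the states $(p,v)$ of their gaits be at distance $\Delta>0$ at that time. If preview $T_p$ suffices with tolerance $\bar\rho>0$, then*

$$T_p\ge\frac1{(1+\nu)\,\eta}\log\frac\Delta{c\,\bar\rho},$$

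*where $c$ depends only on $\epsilon$ and $\beta$.*

*Proof.* Distances in $(p,v)$ are at most $n/(1-\epsilon)$. By (4) and Property 1 in the Appendix, each of the two motions stays within a constant multiple of $\bar\rho$ from the gait of its own plan. The two motions coincide at $-T_p$, and their ZMPs differ by at most $2\bar\rho$ on $[-T_p,0]$. For this pair, (4) gives $n(0)\le2\bar\rho\,e^{(1+\nu)T_p}$. The triangle inequality yields $\Delta\le c\bar\rho\,e^{(1+\nu)T_p}$. ∎

By (9), $\Delta>0$ whenever the LIP values $\bar p+\dot{\bar p}$ of the two plans differ by more than $2K$ at $t=0$.

### D. Beyond the Threshold

One might expect that, if every plan can be executed exactly, a long enough preview will always do. This can fail as soon as the threshold in A3 is crossed.

**Proposition 9.** *For every $\beta_0>1$ there exist a mechanism, two plans with $z_c\equiv0$ that coincide up to $t=0$, and $\rho>0$, such that:*

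*(i) A1 and A2 hold with $\epsilon=0$ and $\beta\le\beta_0$;*

*(ii) each plan has an operable motion on $\mathbb R$ with $z\equiv0$;*

*(iii) no finite preview suffices with tolerance $\rho$.*

*Proof.* The mechanism will have two precessing motions. Each plan is compatible with only one of them, and a small ZMP cannot switch between them.

*Construction.* Let $m(x)$ be smooth, equal to $|x|$ for $|x|\ge1/2$, and such that $|x|\le m(x)\le1/2$ otherwise. For $0<\alpha\le1/2$ set

$$\psi_0(x)=-\alpha\,(m(x)-1)^2,\qquad \psi_\pm(x)=-\alpha\,(x\mp1)^2,$$

so that $\psi_\pm\le\psi_0\le0$. Plan $\pm$ uses the potential $\psi(t,x)=(1-\vartheta(t))\psi_0(x)+\vartheta(t)\psi_\pm(x)$. Here $\vartheta$ is smooth and nondecreasing, equal to 0 for $t\le0$ and to 1 for $t\ge1$. Thus $\partial_t\psi\le0$.

Identify the plane with $\mathbb C$, and introduce the rotating coordinates

$$P=x_1+ix_2=ie^{it}p,\qquad W=w_1+iw_2=i(e^{it}v-P).$$

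We prescribe the angular momentum

$$\ell=e^{-it}S(2P+G),\qquad G=G_1-ix_2,\qquad G_1=\partial_x\psi(t,x_1)+\alpha x_2,$$

where the saturation $S$ is smooth, bounded, 1-Lipschitz, and equal to the identity on a large disc about the origin. Both $\partial_x\psi+2\alpha x$ and $\partial_x^2\psi$ are uniformly $O(\alpha)$. Hence $\ell$ has Lipschitz constant at most $2+O(\alpha)$ in $p$, and $|\ell|\le(2-\alpha)|p|+c$ with $c$ independent of $S$. Fix $\alpha$ so that the Lipschitz constant is less than $2\beta_0$.

Along a bounded motion on $\mathbb R$ with $|z|\le1$, the quantities $Q=p\cdot v$ and $n=|(p,v)|$ satisfy

$$\dot Q\ge\tfrac\alpha2n^2-(c+1)n,\qquad |\dot n|\le3n+c+1 .$$

By Property 1, all such motions obey a common bound independent of $S$. We take the disc so large that $S$ is inactive along all of them and at $P=\pm1$.

Let $K=\sup|S|\ge2$, and let the operating set be the tube with $R=2K+1$. Property 2 in the Appendix provides a mechanism with this $\ell$, so (i) holds for every $\rho\le1$.

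Where $S$ is inactive, (2) becomes $\dot P=W-iG$ and $\dot W=-G-ie^{it}z$. For $z=0$ this is

$$\dot x_1=w_1-x_2,\quad \dot x_2=w_2-G_1,\quad \dot w_1=-G_1,\quad \dot w_2=x_2. \tag{18}$$

The point $E_\pm$ given by $P=\pm1$, $W=0$ is a constant solution for plan $\pm$. It lies in the tube, which proves (ii).

*Solutions with $z=0$.* Differentiation along (18) shows that

$$L=\tfrac12|W|^2+\psi(t,x_1)-\tfrac12x_2^2+\alpha w_2(w_1-x_2)$$

satisfies

$$\dot L=\partial_t\psi-\alpha w_2^2\le0 .$$

A bounded solution on $\mathbb R$ with $w_2\equiv0$ is constant. Indeed, (18) gives in turn $x_2\equiv0$, $G_1\equiv0$ and $w_1$ constant, and then $w_1=0$ because $x_1$ is bounded.

Consider a bounded solution of (18) on $\mathbb R$ whose potential is $\psi_0$, $\psi_+$, or a time shift of that of plan $+$. The system is autonomous for large $|t|$. By LaSalle's invariance principle, both limit sets of the solution consist of equilibria, at which $L=\psi\le0$. Hence $L\le0$ at all times. If the solution tends to $E_+$ as $t\to+\infty$, then $L\to0$, so $L\equiv0$ and $w_2\equiv0$. We have shown:

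$$\text{such a solution can tend to }E_+\text{ only if it equals }E_+\text{ at all times.} \tag{19}$$

*Small ZMP.* We claim that, for $\rho$ small, every operable motion on $\mathbb R$ of plan $+$ with $|z|\le\rho$ stays at distance less than $1/4$ from $E_+$, in the coordinates $(P,W)$.

Otherwise there is a sequence of such motions with $\sup|z_j|\to0$, each at distance at least $1/4$ on a nonempty closed set of times. Let $t_j$ be the maximum of this set if it is bounded above, and any element larger than $j$ if it is not. Shift time by $t_j$. Since the motions are uniformly bounded, a subsequence converges locally uniformly to a solution of the kind considered in (19), at distance at least $1/4$ from $E_+$ at time 0. We may assume that the same alternative for $t_j$ holds along the whole subsequence.

In the first alternative, the limit stays within $1/4$ of $E_+$ for $t\ge0$, and neither $\psi_0$ nor $\psi_+$ has another equilibrium there. In the second, the limit potential is $\psi_+$, whose only equilibrium is $E_+$. Either way the limit tends to $E_+$, contradicting (19).

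The same argument confines the motions of plan $-$ to a distance less than $1/4$ from $E_-$. Two motions of the two plans therefore never coincide, which proves (iii). ∎

### E. Wrapping Up

Under A1–A3, the preview needed for a ZMP region of radius $\rho$ is of order $\log(1/\rho)$, provided that the family contains two plans as in Proposition 8. The coefficient lies between $1/((1+\nu)\eta)$ and $1/((1-\theta)\eta)$, and both values reduce to the $1/\eta$ of [2] for the LIP.

If the constant 1 in A3 is replaced by any larger number, the needed preview can be infinite. This is a worst-case statement over mechanisms. It does not say that every robot violating A3 fails, and it leaves open the case $\epsilon+\beta^2=1$.

## VII. Conclusions

We have shown that the stability condition, the DCM and the logarithmic preview law survive when the LIP is replaced by the exact multibody dynamics, provided that A1–A3 hold. The resulting MPC is still convex and constrains the true ZMP. The same assumptions make the dynamics filter converge, and the constant in the gyroscopic condition is the best possible.

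The results are theoretical, and no experiments are reported. They assume an exact model and exact execution of the posture map, which excludes redundancy resolution schemes whose output depends on the past path. Natural next steps are:

- online adaptation of the footsteps;
- variable CoM height and uneven ground;
- friction and torque limits.

## Appendix

**Property 1.** *Let $Q$ and $n\ge0$ be bounded, locally Lipschitz functions on $\mathbb R$ such that*

$$|Q|\le n^2/2,\qquad \dot Q\ge c_1n^2-c_3n,\qquad |\dot n|\le c_2n+c_3,$$

*with $c_1>0$ and $c_2,c_3\ge0$. Then $n\le c_3(3c_1+2c_2)/c_1^2$.*

*Proof.* Fix $t_0$ and let $\phi=e^{-c_1|t-t_0|}$. Integration by parts gives $\int\phi\dot Q\le\frac{c_1}2\int\phi n^2$, and hence $\frac{c_1}2\int\phi n^2\le c_3\int\phi n$. Since $\int\phi=2/c_1$, the Cauchy–Schwarz inequality yields $\int\phi n\le4c_3/c_1^2$. Finally,

$$2n(t_0)\le\int\Big|\frac d{dt}(\phi n)\Big|\le(c_1+c_2)\int\phi n+\frac{2c_3}{c_1}.\qquad∎$$

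**Property 2.** *Let $b(t,p)$ be smooth and $\Lambda$-Lipschitz in $p$. Suppose that $b$, $\partial_tb$ and $\dot p$ are bounded on the operating set. For every $\beta_0>\Lambda/2$ there are a mechanism and a posture map with $\ell=b(t,p)$, $\epsilon=0$ and $\beta\le\beta_0$. The mechanism depends on $b$ only through these bounds, and the posture at time $t$ only through the value $b(t,p)$.*

*Proof.* Put half of the mass at the CoM, carried by a massless leg. Distribute the rest equally on the eight ends of two horizontal crosses centered at the CoM, with arm lengths $l_1,l_2$. The crosses spin about the vertical at rates $\varpi_1=\varpi$ and $\varpi_2=0$.

Each of the eight masses sits on a vertical slider. For the arm of cross $j$ that points in the direction $\hat n$, set $X_h=l_j\hat n$ and $X_v=\zeta_j\cdot\hat n$, where $\zeta_j(t,p)\in\mathbb R^2$. Averaging over the four directions gives $\langle X\rangle=0$ and

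$$\ell=\sum_{j=1}^2\frac{l_j}{4h}\Big(\varpi_jJ\zeta_j-\frac12\dot\zeta_j\Big).$$

Choose $\zeta_1=4hJ^{-1}b/(l_1\varpi)$ and $\zeta_2=-l_1\zeta_1/l_2$. Then $\ell=b$. For two postures at the same time, $\Omega(X_1,X_2)$ is proportional to the difference of their values of $l_1\zeta_1+l_2\zeta_2$, and so it vanishes. Moreover, one may take

$$\kappa^2=\frac18\Big(1+\frac{l_1^2}{l_2^2}\Big)\Big(\frac{4h\Lambda}{l_1\varpi}\Big)^2,\qquad V^2=\frac{l_1^2\varpi^2}8+O(1)\quad(\varpi\to\infty).$$

Thus $\beta=\kappa V/h$ tends to $\frac\Lambda2\sqrt{1+l_1^2/l_2^2}$. It suffices to take $l_1/l_2$ small and then $\varpi$ large. ∎

## References

[1] M. Vukobratović and J. Stepanenko, "On the stability of anthropomorphic systems," *Mathematical Biosciences*, vol. 15, 1972.

[2] N. Scianca, D. De Simone, L. Lanari, and G. Oriolo, "MPC for humanoid gait generation: Stability and feasibility," *IEEE Trans. on Robotics*, vol. 36, 2020. arXiv:1901.08505.

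[3] N. A. Villa and P.-B. Wieber, "Model predictive control of biped walking with bounded uncertainties," in *IEEE-RAS Int. Conf. on Humanoid Robots*, 2017.

[4] F. M. Smaldone, N. Scianca, V. Modugno, L. Lanari, and G. Oriolo, "ZMP constraint restriction for robust gait generation in humanoids," in *IEEE Int. Conf. on Robotics and Automation*, 2020.

[5] S. Kajita, F. Kanehiro, K. Kaneko, K. Fujiwara, K. Harada, K. Yokoi, and H. Hirukawa, "Biped walking pattern generation by using preview control of zero-moment point," in *IEEE Int. Conf. on Robotics and Automation*, 2003.

[6] K. Nishiwaki and S. Kagami, "Online walking control system for humanoids with short cycle pattern generation," *Int. J. of Robotics Research*, vol. 28, 2009.

[7] M. Naveau, M. Kudruss, O. Stasse, C. Kirches, K. Mombaur, and P. Souères, "A reactive walking pattern generator based on nonlinear model predictive control," *IEEE Robotics and Automation Letters*, vol. 2, 2017.

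[8] E. R. Westervelt, J. W. Grizzle, and D. E. Koditschek, "Hybrid zero dynamics of planar biped walkers," *IEEE Trans. on Automatic Control*, vol. 48, 2003.

[9] Y. Gong and J. Grizzle, "Zero dynamics, pendulum models, and angular momentum in feedback control of bipedal locomotion," arXiv:2105.08170, 2021.

[10] V. Kurtz, R. Rodrigues da Silva, P. M. Wensing, and H. Lin, "Formal connections between template and anchor models via approximate simulation," arXiv:1909.09693, 2019.

[11] S. Caron, A. Escande, L. Lanari, and B. Mallein, "Capturability-based pattern generation for walking with variable height," *IEEE Trans. on Robotics*, vol. 36, 2020. arXiv:1801.07022.

[12] S. Caron, "Koopman DCM: Unstable eigenfunctions as data-driven representations for legged balancing," arXiv:2607.18760, 2026.

[13] S. Devasia, D. Chen, and B. Paden, "Nonlinear inversion-based output tracking," *IEEE Trans. on Automatic Control*, vol. 41, 1996.

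[14] Q. Zou and S. Devasia, "Precision preview-based stable-inversion for nonlinear nonminimum-phase systems: The VTOL example," *Automatica*, vol. 43, 2007.

[15] W. A. Coppel, *Dichotomies in Stability Theory*. Springer, 1978.

[16] A. Agrawal and K. Sreenath, "Discrete control barrier functions for safety-critical control of discrete systems with application to bipedal robot navigation," in *Robotics: Science and Systems*, 2017.
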